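# Anchored Hopformer: Optimal End-to-End Rates for Two-Stage Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce an anchored training rule for the Hopformer forecaster of Zhang et al. (2026), which adds a covariate trend to a forecast of the detrended series. With $n$ windows from a rapidly mixing panel, their end-to-end guarantee charges about $n^{-1/4}$ for aggregating the trend. We show that this rate is exact at the temperature they analyze. We also show that $n^{-1/2}$ is a barrier for every rule that aggregates trends from their squared errors and then freezes the result. Anchoring lets the second stage revise the trend at a quadratic price. Under the same boundedness, Lipschitz and mixing conditions, and against the same benchmark with leading constant one, it reduces the aggregation cost to $n^{-1}$. The guarantee covers in-sample residuals and absolute and quantile losses. When the residual model is also learned by averaging over a finite class, the minimax rate for single-trend forecasters is $n^{-3/4}$, and anchoring attains it. With a fixed backbone, anchoring is minimax optimal for every $\beta$-mixing profile, without knowing the profile.

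## 1 Introduction

A pretrained temporal model can use covariates through a simple decomposition: fit a trend, subtract it, and forecast what remains. Zhang et al. (2026) analyze this pipeline when the trend $\widehat m$ comes from Sparsity Pattern Aggregation (SPA) and is frozen before residual training. Their main theorem bounds the expected squared forecast error by

$$
\mathbb E\Big(\sqrt{R^\star}+a\sqrt{\delta(\widehat m)}\Big)^2+B_2\sqrt{\frac{I}{2m_2}}+\varepsilon_o+B_2\{\beta(d_{AR})+(m_2-1)\beta(s_2)\}. \tag{1}
$$

Here $R^\star$ is the best risk on oracle residuals, $\delta$ is squared trend error, and $a$ measures sensitivity. The other terms account for residual learning on $m_2$ blocks, optimization, and dependence across gaps. The square root of $\delta$ is expensive. Their aggregation error of order $n^{-1/2}$ becomes $n^{-1/4}$, and an optimal aggregation error of order $n^{-1}$ would still become $n^{-1/2}$.

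We propose to use the Stage-I aggregate as an *anchor*. Stage II may keep it or replace it by a candidate trend, and pays for the squared distance moved. The reason is a dichotomy. Either the anchor is at least as accurate as the best candidate, or the two are within distance of order $n^{-1/2}$. In the second case their forecasting risks can be compared to accuracy $n^{-1}$. The argument needs neither smoothness of the residual model nor convexity of the risk in the trend.

We prove an end-to-end bound for this rule and matching lower bounds. The table gives the worst-case cost above the best-candidate benchmark for squared loss, finitely dependent panels, classes of bounded cardinality and exact optimization.

| Trend | Residual model | Upper bound | Lower bound |
|---|---|---|---|
| Frozen SPA, inverse temperature $\asymp\sqrt n$ | fixed or learned | $\tilde O(n^{-1/4})$, Zhang et al. | $n^{-1/4}$, Theorem 2(a) |
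| Best frozen loss-based aggregate | fixed or learned | $n^{-1/2}$, by propagation | $n^{-1/2}$, Theorem 2(b) |
| Anchored | one adapter | $n^{-1/2}$, Theorem 1 | $n^{-1/2}$, Theorem 3(a) |
| Anchored | average of two adapters | $n^{-3/4}$, Theorem 1 | $n^{-3/4}$, Theorem 3(b) |
| Anchored | fixed backbone | $n^{-1}$, Theorem 1 | $n^{-1}$, Theorem 4(b) |

In the third row, the slow term comes only from the adapter. The number $|\mathcal P|$ of candidate trends enters as $\log|\mathcal P|/n$, whereas freezing costs $\sqrt{\log|\mathcal P|/n}$.

## 2 Related Work

**Expert Aggregation.** SPA is due to Rigollet and Tsybakov (2011). For independent data and squared loss, the optimal aggregation rate is attained by the star algorithm (Audibert, 2008), $Q$-aggregation (Lecué and Rigollet, 2014) and, in expectation, exponential weights (Høgsgaard et al., 2026). Selecting a single function is slower (Juditsky et al., 2008). Our Stage I is a penalized variant of the star and midpoint rules, and its analysis uses the offset idea of Liang et al. (2015) and Kanade et al. (2022).

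Used as a frozen first stage, all these methods are subject to Theorem 2. They can instead be applied to complete pipelines, giving rate $n^{-1}$ for finite classes. That route needs a curved loss and outputs an ensemble with several different residual series. We keep Hopformer's single trend and single residual series.

**Learning under Dependence.** Fast rates for mixing data appear in Alquier and Wintenberger (2012) and Ziemann et al. (2024). We use the coupling of Berbee (1979) and, as in Viennet (1997), pay only for the expected fraction of blocks where it fails. Residual learning is controlled by mutual information, following Xu and Raginsky (2017) and Zhang et al. (2026).

**Two-Stage Estimation.** First-stage errors are studied in regression with generated covariates (Mammen et al., 2012), including recent work on Lipschitz networks (Shi et al., 2026). Orthogonal learning makes them second order under an orthogonality condition (Foster and Syrgkanis, 2023), which we do not assume. Elmachtoub et al. (2023) compare sequential and integrated fitting in stochastic optimization. Penalizing departure from an earlier fit is familiar in transfer learning (Li et al., 2018). Our contribution is to show that such a penalty removes the square root from the aggregation cost, and to determine the resulting rates.

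## 3 Method

### 3.1 Setup and Overview

**Problem Formulation.** A panel of $N$ series has snapshots $O_t=\{(Y^0_{i,t},Z_{i,t})\}_{i\le N}$. For context $L$ and horizon $H$, the window at origin $t$ is $X_t=O_{t-L:t+H-1}$. The training data are $\mathcal D=(X_1,\dots,X_n)$.

An upstream state $F$ is computed from $(O_t)_{t\le -L}$ and an independent seed. It fixes a time-homogeneous scaling of each $Y^0_{i,t}$ into $Y_{i,t}$, candidate trends $(m_p)_{p\in\mathcal P}$, and a nonempty residual class $(f_w)_{w\in\Omega}$. The set $\mathcal P$ is finite and has a fixed prior $\pi>0$. Put $x_p=\log(1/\pi(p))$. In Hopformer, $p$ is a sparsity pattern and $w$ is a low-rank adapter.

A trend $h$ acts on each $Z_{i,t}$ separately. Together with $w$, it defines the forecast and loss

$$
g_{h,w}(X_t)=h(Z_{t:t+H-1})+f_w\big(Y_{t-L:t-1}-h(Z_{t-L:t-1})\big),\qquad
\ell_{h,w}(X_t)=\ell\big(Y_{t:t+H-1}-g_{h,w}(X_t)\big).
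$$

For a matrix $V$ with $N$ rows, write $\|V\|_N^2=N^{-1}\sum_{i,r}V_{i,r}^2$.

**Assumption 1 (Bounds and stability).** The following hold with constants that do not depend on $F$. Scaled targets and candidates lie in $[-C,C]$, with $C>0$. Each $f_w$ has coordinates in $[-D,D]$ and is $K$-Lipschitz for $\|\cdot\|_N$ on $[-2C,2C]^{N\times L}$. On errors with entries in $[-2C-D,2C+D]$, the loss takes values in $[0,B_2]$ and is $G$-Lipschitz for $\|\cdot\|_N$, with $G>0$. All spaces are standard Borel, and all maps and infima used below are measurable.

For squared loss $\ell=\|\cdot\|_N^2$, we take $B_2=H(2C+D)^2$ and $G=2\sqrt{B_2}$. The bounds are then those of Zhang et al. Other examples are absolute error, MASE with fixed positive scales, and the pinball loss.

Set $B_1=4C^2$ and $a=\sqrt H+K\sqrt L$. Define the benchmark function $\Phi$ and its slope $\kappa$ by

$$
\begin{aligned}
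\Phi(r,\delta)&=(\sqrt r+a\sqrt\delta)^2, &\kappa&=a^2 &&\text{for squared loss},\\
\Phi(r,\delta)&=r+Ga\sqrt\delta, &\kappa&=Ga/(4C) &&\text{for any other loss}.
\end{aligned}
$$

In both cases $\partial_\delta\Phi\ge\kappa$ on $(0,B_1]$. For an integer lag $s\ge1$, put

$$
B=B_2+\kappa B_1+G^2a^2/\kappa,\qquad b=s+L+H,\qquad \rho=4b/n,\qquad \mu=500B\rho .
$$

**Window Norm.** Both stages use all $n$ windows. For a panel $u$ indexed by a window, let

$$
|u|^2=\frac{\|u_{t:t+H-1}\|_N^2}{a\sqrt H}+\frac{K\|u_{t-L:t-1}\|_N^2}{a\sqrt L},\qquad \|u\|_n^2=P_n|u|^2,
$$

where $P_n$ averages over the training windows. The $L+H$ column weights sum to one. Thus $\|Y-h\|_n^2$ is a mean squared error with smaller weights near the ends of the sample.

### 3.2 Stage I: Midpoint Trend Aggregation

Let $\mathcal M$ consist of the midpoints $h=(m_p+m_q)/2$, indexed by ordered pairs, with $m_p$ indexed by $(p,p)$. Set $x(h)=(x_p+x_q)/2$, so that $\sum_{h\in\mathcal M}e^{-2x(h)}=1$. With $A(p)=\|Y-m_p\|_n^2+3\mu x_p/\kappa$, compute

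$$
p_1\in\arg\min_p A(p),\qquad p_2\in\arg\min_p\Big\{A(p)-\tfrac14\|m_p-m_{p_1}\|_n^2\Big\}.
$$

The anchor is $\bar h=(m_{p_1}+m_{p_2})/2$.

### 3.3 Stage II: Anchored Residual Forecasting

Fix an anchor strength $\theta\ge1$. On $\mathcal H=\{\bar h\}\cup\{m_p:p\in\mathcal P\}$, define

$$
J(h,w)=P_n\ell_{h,w}+\theta\kappa\|h-\bar h\|_n^2+\mu x(h).
$$

We allow any algorithm, possibly using an independent seed, that returns $\widehat h\in\mathcal H$ and $\widehat w$ with

$$
J(\widehat h,\widehat w)\le\inf_{h\in\mathcal H,\,w\in\Omega}J(h,w)+\Delta_o,\qquad \Delta_o\ge0,\quad \mathbb E\Delta_o\le\varepsilon_o. \tag{2}
$$

Here $\widehat w$ is either an element of $\Omega$ or a pair $(w_1,w_2)$ with $f_{\widehat w}=(f_{w_1}+f_{w_2})/2$. Averaging preserves the constants $D$ and $K$.

For squared loss, a faster rate follows if the output also satisfies

$$
P_n\ell_{\widehat h,\widehat w}+\tfrac1{10}P_n\|g_{\widehat h,\widehat w}-g_{\widehat h,w}\|_N^2\le P_n\ell_{\widehat h,w}+\Delta_o\qquad\text{for all }w\in\Omega. \tag{3}
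$$

This can always be arranged. First obtain $(\widehat h,w_1)$ by minimizing $J$ over $\mathcal H\times\Omega$. Then let $w_2$ minimize $P_n\ell_{\widehat h,w}-\frac14P_n\|g_{\widehat h,w}-g_{\widehat h,w_1}\|_N^2$, and average the two adapters. If $\{f_w\}$ is convex, the second step is unnecessary. In either case (2) and (3) hold with $\Delta_o$ equal to twice the optimization tolerance (Appendix A.1).

## 4 Theoretical Analysis

### 4.1 Setting

**Assumption 2 (Mixing).** The process $(O_t)$ is strictly stationary, and

$$
\beta(k)=\|P_{O_{\le0},O_{\ge k}}-P_{O_{\le0}}\otimes P_{O_{\ge k}}\|_{\mathrm{TV}}\to0,
$$

where $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$.

Let $P$ denote expectation over a fresh stationary window with all fitted objects held fixed. Under this law, $m_\star$ is the series-wise conditional mean of $Y_{i,t}$ given $Z_{i,t}$. Define

$$
\delta(h)=P\|h(Z_t)-m_\star(Z_t)\|_N^2,\qquad R(h,w)=P\ell_{h,w},\qquad R^\star=\inf_{w\in\Omega}R(m_\star,w).
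$$

These quantities depend on $F$. Also put

$$
I=I(\mathcal D;\widehat w\mid F),\qquad \Lambda_s=L+H+\sum_{k=1}^s\beta(k).
$$

The mutual information $I$ is at most the logarithm of the number of possible values of $\widehat w$ given $F$. It is zero for a fixed backbone, that is, when $|\Omega|=1$.

### 4.2 Stage I: Aggregation with a Distance Margin

**Proposition 1 (Stage-I margin).** Under Assumptions 1–2, let $n\ge6b$. There is $z=z(F)\ge0$ with $\mathbb Ez\le\rho+\beta(s)$ such that, for every $p$,

$$
\kappa\{\delta(\bar h)-\delta(m_p)\}+\frac{\kappa}{20}\|\bar h-m_p\|_n^2+\frac{3\mu}2x(\bar h)\le\Xi_p, \tag{4}
$$

where $\Xi_p\ge3\mu x_p$ and $\mathbb E[\Xi_p\mid F]\le3\mu x_p+85B(\rho+z)$.

Beyond an ordinary oracle inequality, (4) says that an anchor far from $m_p$ must be more accurate than $m_p$.

### 4.3 Propagation of Trend Error

**Lemma 1 (Propagation).** For trends $h,h'$ bounded by $C$, on every window,

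$$
\|g_{h,w}-g_{h',w}\|_N\le a|h-h'|.
$$

Consequently, $R(h,w)\le\Phi(R(m_\star,w),\delta(h))$.

For squared loss, the consequence is the propagation lemma of Zhang et al. We apply it only to trends at least as accurate as the comparator. The aggregation error therefore never enters $\Phi$.

**Lemma 2 (Dichotomy).** In the setting of Proposition 1, let $h^\circ=\bar h$ if $\delta(\bar h)\le\delta(m_p)$, and $h^\circ=m_p$ otherwise. Then $\kappa\|h^\circ-\bar h\|_n^2\le20\Xi_p$ and, for every $w\in\Omega$,

$$
R(h^\circ,w)\le\Phi\big(R(m_\star,w),\delta(m_p)\big)+\Xi_p-\frac\kappa{20}\|\bar h-m_p\|_n^2-\frac{3\mu}2x(\bar h).
$$

### 4.4 End-to-End Guarantee

**Theorem 1 (End-to-end risk of anchored Hopformer).** Under Assumptions 1–2 and (2), for every $s\ge1$ and $\theta\ge1$,

$$
\mathbb ER(\widehat h,\widehat w)\le\mathbb E_F\min_{p\in\mathcal P}\Big\{\Phi\big(R^\star,\delta(m_p)\big)+c\theta B\rho\,(1+x_p)\Big\}+cB\rho I+G_{\rm II}+\varepsilon_o+c\theta B\beta(s), \tag{5}
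$$

where $c=10^5$ and:

(a) for any loss, one may take $G_{\rm II}=6B_2\sqrt{\Lambda_sI/n}$;

(b) for squared loss under (3), one may take $G_{\rm II}=cB(\rho I)^{2/3}\theta^{-1/3}$.

If the only candidate is a previously fitted SPA trend, part (a) with $\theta=1$ has the leading term of (1). The dependence cost loses its factor $m_2$, and the learning term involves $\sum_{k\le s}\beta(k)$ in place of the gap length. Here $I$ and $\varepsilon_o$ refer to the actual training law, whereas (1) uses an auxiliary independent-block law. With the full candidate family, the aggregation error also moves outside the square root.

**Corollary 1 (Rates).** Hold $L$, $H$ and the constants of Assumption 1 fixed. Use the uniform prior, and put $x=1+\log|\mathcal P|$. Let $\bar I\ge I$ be a known bound, and let

$$
\mathrm{Rem}=\mathbb ER(\widehat h,\widehat w)-\mathbb E_F\min_p\Phi(R^\star,\delta(m_p))-\varepsilon_o .
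$$

(i) For a fixed backbone, any loss and $\theta=1$, we have $\mathrm{Rem}\lesssim\min_{s\ge1}\{sx/n+\beta(s)\}$.

Suppose next that $\beta(s)=0$ for some fixed $s$.

(ii) For any class, any loss and $\theta=1$, we have $\mathrm{Rem}\lesssim(x+\bar I)/n+\sqrt{\bar I/n}$.

(iii) For squared loss under (3) and $\theta=\max\{1,(\rho\bar I)^{1/2}(\rho x)^{-3/4}\}$,

$$
\mathrm{Rem}\lesssim\frac{x+\bar I}{n}+\frac{x^{1/4}\bar I^{1/2}}{n^{3/4}}.
$$

Under geometric mixing, (ii) and (iii) hold with $n/\log n$ in place of $n$.

*Proof.* Substitute into (5), taking $s\asymp\log n$ for geometric mixing. In (i), the penalty $x(h)$ is constant. The estimator therefore does not depend on $s$, and we may minimize over it. ∎

For $\beta(k)\le k^{-r}$ with any $r>0$, and $x\le n$, part (i) gives $(x/n)^{r/(r+1)}$.

Coefficient estimation can be moved outside the square root in the same way. Given $M$ bounded experts, let $\mathcal P$ index patterns together with coefficients on a bounded grid of mesh $1/n$. Rounding a $k$-sparse vector changes $\Phi$ by $O(k/n)$. A prior that is uniform on the size, then the pattern, then the coefficients has $x_p=O(k\log(Mn))$. Thus (5) competes with the best clipped $k$-sparse combination in the grid's range, at trend cost $O(\theta\rho k\log(Mn))$.

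### 4.5 Matching Lower Bounds

Here the loss is squared, $N=L=H=C=D=K=1$, and $F$ is deterministic. Write $\mathcal E$ for expected risk minus $R^\star$. Rules may be randomized and may know the family of panels. Throughout, $d$ is an integer with $1\le d\le n$, and $c_0>0$ is universal.

In Theorems 2 and 3, every panel has $\beta(2)=0$ and $m_\star$ is a candidate. The benchmark therefore equals $R^\star$.

Call a trend rule *loss-based* if it returns a convex combination of candidates and sees the data only through the errors $(Y_t-h(Z_t))^2$, for all training times $t$ and all such combinations $h$. This includes SPA at any temperature chosen from these errors, $Q$-aggregation, the star algorithm and our own Stage I.

**Theorem 2 (Cost of freezing).**

(a) Fix any $n_A$ calibration times and $1\le\lambda\le n_A$. There is a panel with candidates $\{0,m_\star\}$ on which SPA has $\mathcal E\ge c_0\lambda^{-1/2}$. Here SPA weights are proportional to $\pi(p)\exp(-\lambda\cdot\text{mean calibration loss})$, and the empty pattern $0$ has prior mass at least $1/2$, as in Zhang et al.

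(b) There are $2^d$ candidates and a family of panels over which every loss-based trend rule has $\max\mathcal E\ge c_0\sqrt{d/n}$.

Both parts hold for $\Omega=\{r\mapsto wr:|w|\le1/2\}$, and for a suitable single member of this class. They hold however $\widehat w\in\Omega$ is chosen.

**Theorem 3 (Cost of a single trend).** For each part there is a problem with two candidates, two residual maps and two panels such that:

(a) every rule returning a convex combination of candidates and one map from $\Omega$ has $\max\mathcal E\ge c_0n^{-1/2}$;

(b) every rule returning any trend bounded by $1$ and any map in the convex hull of $\Omega$ has $\max\mathcal E\ge c_0n^{-3/4}$.

On these problems $x$ and $\bar I$ are bounded. Corollary 1(ii) and (iii) therefore match without logarithmic factors.

**Theorem 4 (Limits for all forecasters).** Allow any forecast of $Y_t$ from $(Y_{t-1},Z_{t-1},Z_t)$ and the training data. The following hold with $|\Omega|=1$.

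(a) For $0<\delta_0\le1/64$, there is a family of panels with $\beta(2)=0$ and a single candidate of error $\delta_0$ over which $\max\mathcal E\ge c_0\sqrt{\delta_0}$.

(b) For every nonincreasing $\bar\beta:\mathbb N\to[0,1]$, there are $2^d$ candidates and a family of panels, with $\beta\le\bar\beta$ and $m_\star$ a candidate, over which $\max\mathcal E\ge c_0\min_{s\ge1}\{sd/n+\bar\beta(s)\}$.

Consider a fixed backbone, at most $2^d$ candidates with best error at most $\delta_0$, and $\beta\le\bar\beta$ with $\bar\beta(1)=1$. Theorem 4 and Corollary 1(i) show that the minimax excess over $R^\star$ has order

$$
\sqrt{\delta_0}+\min_{s\ge1}\{sd/n+\bar\beta(s)\}.
$$

## 5 Discussion and Conclusion

The square root in (1) acts on two errors. For candidate approximation it is unavoidable. For aggregation it results from freezing the trend, and anchoring removes it. Learning the residual map at the same time creates an interaction whose exact order is $n^{-3/4}$ for single-trend forecasters that average adapters.

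Anchored training searches over $|\mathcal P|+1$ trends, although only one is deployed. Aggregation and residual training share their data, but the experts must still be fitted earlier. The constants are not optimized, and we report no experiments. The $n^{-3/4}$ rate is sharp in $n$; its optimal dependence on $x$ and $\bar I$ remains open.

## Appendix A: Theory for the Anchored Estimator

If $n<6b$ or $I=\infty$, the right side of (5) exceeds $B_2$ and there is nothing to prove. We assume otherwise.

### A.1 Three Elementary Facts

**Lemma 3 (Midpoints).** In a space with a semi-inner product, let $A(g)=\|y-g\|^2+\mathrm{pen}(g)$ on an indexed family $\mathcal G$. Suppose that $u$ minimizes $A$ and $v$ minimizes $A(\cdot)-\|\cdot-u\|^2/4$, each up to $\epsilon$. Then $\bar g=(u+v)/2$ satisfies, for all $g\in\mathcal G$,

$$
\|y-\bar g\|^2+\tfrac12\{\mathrm{pen}(u)+\mathrm{pen}(v)\}+\tfrac1{10}\|\bar g-g\|^2\le A(g)+\epsilon .
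$$

*Proof.* By the parallelogram identity, the first two terms equal

$$
\tfrac12A(u)+\tfrac12\{A(v)-\tfrac14\|u-v\|^2\}-\tfrac18\|u-v\|^2\le A(g)+\epsilon-\tfrac18\{\|u-g\|^2+\|u-v\|^2\}.
$$

Also, $\|\bar g-g\|^2\le(\|u-g\|+\frac12\|u-v\|)^2\le\frac54\{\|u-g\|^2+\|u-v\|^2\}$. ∎

With zero penalty, Lemma 3 gives (3) for the two-adapter rule with slack $\epsilon$. Taking $g=u$ then gives (2) with slack $2\epsilon$. For a convex class, comparing an $\epsilon$-minimizer $u$ with $(u+g)/2$ gives $\|y-u\|^2+\frac12\|u-g\|^2\le\|y-g\|^2+2\epsilon$. This proves the claims in Section 3.3.

For the next fact, put $n_b=\lfloor(n-b)/(2b)\rfloor\ge1/\rho$. For $j=1,\dots,2n_b$, block $j$ consists of the snapshots in the windows $X_{jb+1},\dots,X_{(j+1)b}$.

**Lemma 4 (Coupling).** There are copies of these blocks, built from $(F,\mathcal D)$ and independent randomness, with the following properties. Given $F$, the copies of each parity are i.i.d. with the stationary block law. If $P'$ averages over their $2n_bb$ windows, then $\zeta=\|P_n-P'\|_{\rm TV}$ satisfies $\mathbb E\zeta\le\rho+\beta(s)$.

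*Proof.* Berbee's lemma states that, from standard Borel random elements $(W,X)$ and an independent uniform variable, one can construct $X'$ with the law of $X$, independent of $W$, such that

$$
\mathbb P(X'\ne X)=\|P_{W,X}-P_W\otimes P_X\|_{\rm TV}.
$$

Apply it successively to each block, with $W$ consisting of $F$ and the earlier copies of the same parity. Block $j$ starts at time $jb+1-L$. This is at least $s$ steps after both time $-L$ and the end $(j-1)b+H-1$ of block $j-2$. Each copy thus differs from its original with probability at most $\beta(s)$.

Each matched window contributes mass at least $1/n$ to both measures, and fewer than $3b$ windows are omitted. Hence $\mathbb E\zeta\le3b/n+\beta(s)$. ∎

Until the last step of Appendix A.4, fix a value of $F$. Expectations and $I$ are conditional on that value, and $z=\mathbb E\zeta$. Data processing and the Donsker–Varadhan inequality give, for bounded $\Psi$,

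$$
\mathbb E\Psi(\text{copies},\widehat w)\le I+\sup_w\log\mathbb E e^{\Psi(\text{copies},w)}. \tag{6}
$$

**Lemma 5 (Offset deviations).** Let $k$ range over a finite set with $\sum_ke^{-y(k)}\le1$. Suppose that functions of a window satisfy $|\psi_{k,w}|\le A\sqrt{v_{k,w}}$ and $0\le v_{k,w}\le V$. For $\eta>0$, put

$$
c_\eta=(A+\eta\sqrt V)^2/\eta,\qquad c'_\eta=2A\sqrt V+\eta V\le c_\eta,
$$

$$
S=\max_k\big\{(P-P_n)\psi_{k,\widehat w}-\eta P_nv_{k,\widehat w}-c_\eta\rho\,y(k)\big\}.
$$

Then $\mathbb ES\le c_\eta\rho I+c'_\eta z$. If the functions do not depend on $w$, then $\mathbb ES\le c'_\eta z$ and $\mathbb ES_+\le c_\eta(\rho+z)$.

*Proof.* Fix $(k,w)$ and let $\bar\psi,\bar v$ be the averages over one copy. Jensen's inequality gives $|\bar\psi|\le A\sqrt{\bar v}$. Therefore $\chi=(\bar\psi+\eta\bar v)/c_\eta$ satisfies $\chi\ge-1/4$ and $\chi^2\le\eta\bar v/c_\eta$. Since $e^{-\chi}\le1-\chi+\chi^2$ on this range,

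$$
\mathbb Ee^{-\chi}\le1-P\psi/c_\eta\le e^{-P\psi/c_\eta}.
$$

Multiply over the $n_b$ copies of each parity, and combine the parities by convexity. Since $1/\rho\le n_b$, Jensen's inequality then gives

$$
\mathbb E\exp\Big\{\frac{(P-P')\psi-\eta P'v}{c_\eta\rho}\Big\}\le1 .
$$

Let $S'(w)$ be the maximum defining $S$, with $P'$ and $w$ in place of $P_n$ and $\widehat w$. Summing over $k$ gives $\mathbb Ee^{S'(w)/(c_\eta\rho)}\le1$. By (6), $\mathbb ES'(\widehat w)\le c_\eta\rho I$. Without dependence on $w$, Jensen's inequality gives $\mathbb ES'\le0$ and $\mathbb ES'_+\le c_\eta\rho\log2$. Finally, $\psi+\eta v$ has oscillation at most $c'_\eta$, so $S\le S'(\widehat w)+c'_\eta\zeta$. ∎

### A.2 Proof of Proposition 1

For $h\in\mathcal M$, set $\psi_h=|Y-h|^2-|Y-m_p|^2$ and $v_h=|h-m_p|^2$. Stationarity and the definition of $m_\star$ give $P\psi_h=\delta(h)-\delta(m_p)$.

Lemma 5 applies with $A=2\sqrt{B_1}$, $V=B_1$, $\eta=1/20$ and $y=2x$. Here $\kappa c_\eta\le85B$. Writing $S_1$ for its maximum,

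$$
\kappa P\psi_{\bar h}\le\kappa P_n\psi_{\bar h}+\tfrac\kappa{20}\|\bar h-m_p\|_n^2+170B\rho\,x(\bar h)+\kappa S_1.
$$

Lemma 3 gives

$$
\kappa P_n\psi_{\bar h}\le3\mu\{x_p-x(\bar h)\}-\tfrac\kappa{10}\|\bar h-m_p\|_n^2.
$$

Since $170B\rho\le3\mu/2$, the claim follows with $\Xi_p=3\mu x_p+\kappa(S_1)_+$. ∎

### A.3 Proofs of Lemmas 1 and 2

Put $u=h-h'$. The Lipschitz condition and Cauchy–Schwarz give

$$
\|g_{h,w}-g_{h',w}\|_N\le\|u_{t:t+H-1}\|_N+K\|u_{t-L:t-1}\|_N\le a|u|.
$$

Moreover, $P|h-m_\star|^2=\delta(h)$. The risk bound follows from Minkowski's inequality for squared loss, and from the Lipschitz property and Jensen's inequality otherwise. This proves Lemma 1.

For Lemma 2, write $\varphi=\Phi(R(m_\star,w),\cdot)$. In both cases,

$$
R(h^\circ,w)\le\varphi(\delta(h^\circ))\le\varphi(\delta(m_p))+\kappa\{\delta(\bar h)-\delta(m_p)\}.
$$

In the first case this uses $\varphi'\ge\kappa$. In the second, the added term is positive. Now apply (4).

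The distance $\|h^\circ-\bar h\|_n$ vanishes in the first case. In the second, all terms on the left of (4) are nonnegative, which gives the distance bound. ∎

### A.4 Proof of Theorem 1

Fix $p\in\mathcal P$ and $w_0\in\Omega$, and take $h^\circ$ from Lemma 2. Write

$$
\Phi_0=\Phi(R(m_\star,w_0),\delta(m_p)),\qquad \nu=P-P_n,\qquad \bar V=\|\bar h-m_p\|_n^2,\qquad \widehat V=\|\widehat h-\bar h\|_n^2 .
$$

*Step 1 (empirical comparison).* Since $h^\circ\in\mathcal H$, condition (2) gives $\Gamma:=J(h^\circ,w_0)-J(\widehat h,\widehat w)+\Delta_o\ge0$. By the definition of $J$,

$$
P_n(\ell_{\widehat h,\widehat w}-\ell_{h^\circ,w_0})=\Delta_o-\Gamma+\theta\kappa\|h^\circ-\bar h\|_n^2-\theta\kappa\widehat V+\mu\{x(h^\circ)-x(\widehat h)\}. \tag{7}
$$

*Step 2 (deviations in the trend).* Apply Lemma 5 to the two families $\ell_{h,w}-\ell_{m_p,w}$ and $\ell_{m_p,w_0}-\ell_{h,w_0}$, indexed by $h\in\mathcal M$. By Lemma 1 we may use $v=|h-m_p|^2$, $A=Ga$ and $V=B_1$. Take $\eta=\kappa/100$ and $y=2x$. Cauchy–Schwarz gives $c_\eta\le101B$, so $2c_\eta\rho\le\mu/2$.

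Since $\|\widehat h-m_p\|_n^2\le2(\widehat V+\bar V)$ and $\|h^\circ-m_p\|_n^2\le\bar V$,

$$
\begin{aligned}
\nu(\ell_{\widehat h,\widehat w}-\ell_{m_p,\widehat w})&\le\tfrac\kappa{50}(\widehat V+\bar V)+\tfrac\mu2x(\widehat h)+S_2,\\
\nu(\ell_{m_p,w_0}-\ell_{h^\circ,w_0})&\le\tfrac\kappa{100}\bar V+\tfrac\mu2x(h^\circ)+S_3,
\end{aligned}
$$

where $\mathbb E(S_2+S_3)\le101B(\rho I+2z)$. These bounds are uniform over $\mathcal M$, so the trends may depend on the same data as $\widehat w$.

*Step 3 (combination).* Put $T=\nu(\ell_{m_p,\widehat w}-\ell_{m_p,w_0})$. The difference $R(\widehat h,\widehat w)-R(h^\circ,w_0)$ is the sum of $T$, the left side of (7), and the two left sides in Step 2. Insert both conclusions of Lemma 2, and use $\frac{3\mu}2\{x(h^\circ)-x(\bar h)\}\le\frac{3\mu}2x_p\le\Xi_p$. This gives

$$
R(\widehat h,\widehat w)\le\Phi_0+22\theta\Xi_p+\Delta_o+S_2+S_3+T-W, \tag{8}
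$$

where

$$
W=\Gamma+\tfrac{\theta\kappa}2\widehat V+\tfrac\kappa{50}\bar V+\tfrac\mu2x(\widehat h)\ge0 .
$$

*Step 4 (residual learning, part (a)).* Fix $w$. The covariance of $\ell_{m_p,w}$ at two stationary windows $k$ steps apart is at most $B_2^2$ in absolute value. For $k\ge L+H$, it is at most $B_2^2\beta(k-L-H+1)$. The mean $\bar\ell$ over one copy therefore has variance at most $\varsigma^2=2B_2^2\Lambda_s/b$.

For $0<\lambda\le1/B_2$, the inequality $e^u\le1+u+u^2$ on $u\le1$ gives $\mathbb Ee^{\lambda(\mathbb E\bar\ell-\bar\ell)}\le e^{\lambda^2\varsigma^2}$. Multiply within parities, combine by convexity, and apply (6):

$$
\mathbb E(P-P')\ell_{m_p,\widehat w}\le\inf_{0<\lambda\le1/B_2}\{\lambda\varsigma^2+\rho I/\lambda\}\le2\varsigma\sqrt{\rho I}+B_2\rho I .
$$

Also $\mathbb E(P-P')\ell_{m_p,w_0}=0$, and replacing $P'$ by $P_n$ costs at most $2B_2\zeta$. Hence

$$
\mathbb E(T-W)\le6B_2\sqrt{\Lambda_sI/n}+B\rho I+2Bz. \tag{9}
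$$

*Step 5 (residual learning, part (b)).* Now $\kappa=a^2$ and $B\ge5B_2$. Put

$$
Q_0=P_n\|g_{m_p,\widehat w}-g_{m_p,w_0}\|_N^2,\qquad Q_1=P_n\|g_{\widehat h,\widehat w}-g_{\widehat h,w_0}\|_N^2 .
$$

Fix $0<\eta\le10^{-3}$. Lemma 5 with a single index, $A=2\sqrt{B_2}$ and $V=4B_2$ gives $T\le\eta Q_0+S_4$, where $\mathbb ES_4\le B\rho I/\eta+2Bz$.

By Lemma 1, $\sqrt{Q_0}\le\sqrt{Q_1}+2a\|\widehat h-m_p\|_n$. Thus

$$
Q_0\le2Q_1+16\kappa(\widehat V+\bar V).
$$

By (3), Lemma 1 and (7),

$$
\tfrac1{10}Q_1\le P_n(\ell_{\widehat h,w_0}-\ell_{\widehat h,\widehat w})+\Delta_o\le Ga\|\widehat h-h^\circ\|_n+\Gamma+\theta\kappa\widehat V+\mu x(\widehat h).
$$

Young's inequality and the distance bound in Lemma 2 give

$$
20\eta Ga\|\widehat h-h^\circ\|_n\le\frac{\theta\kappa}8\|\widehat h-h^\circ\|_n^2+\frac{800\eta^2B}\theta\le\frac{\theta\kappa}4\widehat V+5\theta\Xi_p+\frac{800\eta^2B}\theta .
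$$

Since $20\eta\le1/50$, the last three displays imply $\eta Q_0\le W+5\theta\Xi_p+800\eta^2B/\theta$. Choose $\eta=10^{-3}\min\{1,(\theta\rho I)^{1/3}\}$, or let $\eta\downarrow0$ if $I=0$. Then

$$
\mathbb E(T-W)\le5\theta\,\mathbb E\Xi_p+1001B\{(\rho I)^{2/3}\theta^{-1/3}+\rho I\}+2Bz. \tag{10}
$$

*Step 6 (averaging).* Insert (9) or (10) into (8), and use $\mathbb E\Xi_p\le1500B\rho x_p+85B(\rho+z)$. Take the infimum over $w_0$, using continuity and monotonicity of $\Phi$, and then the minimum over $p$.

Finally, average over $F$. The information terms are concave in the conditional information, and $\mathbb Ez\le\rho+\beta(s)$. All resulting numerical coefficients are below $10^5$, which proves (5). ∎

## Appendix B: Lower Bounds

The training snapshots are $O_0,\dots,O_n$. We use the two-point and hypercube methods (Tsybakov, 2009). For random signs with means $u$ and $v$, the Kullback–Leibler divergence is at most the chi-square divergence $(u-v)^2/(1-v^2)$. By Pinsker's inequality, divergence at most $1/2$ implies total variation at most $1/2$.

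### B.1 Proofs of Theorem 2 and Theorem 4(a)

*Step 1 (construction).* Fix $\sigma\in\{\pm1\}^d$ and $0<\varepsilon\le1/8$. Let $j_t$ be uniform on $\{1,\dots,d\}$ and let $u_t,\xi_t$ be uniform signs, all independent. Put $Z_t=(j_t,\sigma_{j_t}u_t)$. Given these variables, let the $Y_t$ be independent signs with means

$$
\varepsilon u_t+\tfrac14(\xi_t+\xi_{t-1}-u_{t-1}).
$$

This panel is stationary with $\beta(2)=0$. For $\alpha\in[-1,1]^d$, put $h_\alpha(j,v)=\varepsilon\alpha_jv$ and $\omega=d^{-1}\sum_j\alpha_j\sigma_j$. Then $m_\star=h_\sigma$.

*Step 2 (risk).* Let $r_t=Y_t-h_\alpha(Z_t)$ and $v_0=1-\varepsilon^2$. Then $\mathbb Er_t^2=v_0+\delta(h_\alpha)$, and

$$
\gamma:=\mathbb Er_tr_{t-1}=\tfrac14\mathbb E[(\xi_{t-1}-u_{t-1})r_{t-1}]=\tfrac1{16}-\tfrac\varepsilon4(1-\omega)\in[0,\tfrac1{16}].
$$

For $f_w(r)=wr$, we get $R(h_\alpha,w)\ge(1+w^2)v_0-2w\gamma\ge v_0-\gamma^2/v_0$. Equality holds at $\alpha=\sigma$ and $w_0=1/(16v_0)$. So for any class of slopes containing $w_0$, and every real $w$,

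$$
R(h_\alpha,w)-R^\star\ge\frac{1/256-\gamma^2}{v_0}\ge\frac{\varepsilon(1-\omega)}{64}. \tag{11}
$$

*Step 3 (information in the losses).* Put $U_t=Y_tu_t$. Given all labels, all $\xi$'s and $(u_k,Y_k)_{k<t}$, the sign $u_t$ is uniform, so $U_t$ has conditional mean $\varepsilon$. The $U_t$ are therefore i.i.d. and independent of the labels. Moreover,

$$
(Y_t-h_\alpha(Z_t))^2=1+\varepsilon^2\alpha_{j_t}^2-2\varepsilon\alpha_{j_t}\sigma_{j_t}U_t .
$$

*Step 4 (Theorem 2(a)).* Take $d=1$, $\sigma=1$ and $\varepsilon=1/(8\sqrt\lambda)$. Then $\omega$ is the SPA weight on $m_\star$. The mean calibration loss of $0$ exceeds that of $m_\star$ by $2\varepsilon\bar U-\varepsilon^2$, where $\bar U$ is the calibration mean of $U_t$. The logistic function is $1/4$-Lipschitz, so

$$
\mathbb E\omega\le\tfrac12+\tfrac\lambda4\mathbb E|2\varepsilon\bar U-\varepsilon^2|\le\tfrac12+\tfrac\lambda4\big(\varepsilon^2+2\varepsilon/\sqrt{n_A}\big)\le\tfrac34 .
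$$

By (11), $\mathcal E\ge\varepsilon/256$.

*Step 5 (Theorem 2(b)).* Use the candidates $h_\alpha$ with $\alpha\in\{\pm1\}^d$, and take $\varepsilon=\frac18\sqrt{d/(n+1)}$. By Step 3, a loss-based output $h_{\widehat\alpha}$ depends on the data only through the i.i.d. pairs $(j_t,\sigma_{j_t}U_t)$.

Flipping one coordinate of $\sigma$ changes their joint law by divergence at most $5(n+1)\varepsilon^2/d\le1/2$. For uniform $\sigma$, it follows that $\mathbb E\widehat\alpha_j\sigma_j\le1/2$ for each $j$. By (11), the average of $\mathcal E$ over $\sigma$ is at least $\varepsilon/128$.

*Step 6 (Theorem 4(a)).* Take $\varepsilon=\sqrt{\delta_0}$, the single candidate $0$, $\Omega=\{w_0\}$ and uniform $\sigma$. In this step the number of labels $d$ may exceed $n$.

With probability at least $1-(2n+3)/d$, the two test labels are distinct and absent from training. Given such labels, the signs in the test covariates are uniform. Together with the training data, they are independent of the test targets. Only $Y_{t-1}$ is then informative about $Y_t$.

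The targets are centered signs with correlation $\gamma_0=1/16-\varepsilon/4$. The conditional risk is therefore at least

$$
1-\gamma_0^2=R(0,\gamma_0)\ge R^\star+\varepsilon/64,
$$

by (11). Choosing $d\ge128(2n+3)/\varepsilon$ gives average excess at least $\varepsilon/128$. ∎

### B.2 Proof of Theorem 3

*Step 1 (construction).* Let $\varepsilon=2^{-16}(n+1)^{-1/2}$ and $\sigma\in\{\pm1\}$. Covariates are constant, so trends are numbers. Given i.i.d. uniform signs $\xi_t$, let the $Y_t$ be independent signs with means $\sigma\varepsilon+(\xi_t+\xi_{t-1})/4$. Then $\beta(2)=0$, $m_\star=\sigma\varepsilon$ and $\mathrm{Cov}(Y_t,Y_{t-1})=1/16$.

The candidates are $\pm\varepsilon$. Put

$$
f_w(r)=w\{\tau+\mathrm{clip}_\varepsilon(1-|r|)\},\qquad \Omega=\{\pm1\},
$$

where $\mathrm{clip}_\varepsilon$ projects onto $[-\varepsilon,\varepsilon]$. The convex hull corresponds to $|w|\le1$. We take $\tau=1/16$ in part (a) and $\tau=\sqrt\varepsilon/8$ in part (b).

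*Step 2 (risk).* For $|h|\le1$, let $q=w\,\mathrm{clip}_\varepsilon(h)/\varepsilon\in[-1,1]$. The forecast is $h+w\tau+q\varepsilon Y_{t-1}$. Hence

$$
R(h,w)=(1-\varepsilon^2)(1+q^2\varepsilon^2)-q\varepsilon/8+y^2,\qquad y=h+w\tau-\sigma\varepsilon(1-q\varepsilon).
$$

At $(h,w)=(\sigma\varepsilon,\sigma)$ we have $q=1$ and $|y|=\tau+\varepsilon^2$. Since $R^\star$ is at most the risk at this point,

$$
R(h,w)-R^\star\ge(1-q)\varepsilon/8+y^2-\tau^2-2\varepsilon^2. \tag{12}
$$

*Step 3 (price of the wrong sign).* We claim that every permitted $(h,w)$ satisfies

$$
R(h,w)-R^\star\ge\tau\varepsilon\,\mathbf 1\{\sigma w\le0\}-3\varepsilon^2. \tag{13}
$$

For $w\ne0$, write $\sigma'=\operatorname{sign}w$ and note that $y^2-\tau^2\ge2\tau(\sigma'y-\tau)$.

In part (a), $|w|=1$ and $\sigma'h=q\varepsilon$. Thus

$$
\sigma'y-\tau\ge-(1-q)\varepsilon+(1-\sigma\sigma')\varepsilon-\varepsilon^2.
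$$

Since $2\tau=1/8$, (12) gives (13).

In part (b), first suppose $q\le1/2$. The right side of (12) is then at least $3\varepsilon/64-2\varepsilon^2$, and $\tau\le3/64$, so (13) holds. If $q>1/2$, then $h$ and $w$ have the same sign, $|w|\ge q$ and $|h|\ge q\varepsilon$. Thus

$$
\sigma'y-\tau\ge-(1-q)(\tau+\varepsilon)+(1-\sigma\sigma')\varepsilon-\varepsilon^2 .
$$

Since $2\tau(\tau+\varepsilon)=\varepsilon/32+2\tau\varepsilon\le\varepsilon/8$, (12) again gives (13).

*Step 4 (testing).* Even if the $\xi_t$ are revealed, the two training laws have divergence at most $6(n+1)\varepsilon^2\le1/2$. For one value of $\sigma$, therefore, $\mathbb P(\sigma\widehat w\le0)\ge1/4$. In both parts $\tau\ge24\varepsilon$, so (13) gives

$$
\mathcal E\ge\tau\varepsilon/4-3\varepsilon^2\ge\tau\varepsilon/8.
$$

This equals $\varepsilon/128$ in part (a) and $\varepsilon^{3/2}/64$ in part (b). ∎

### B.3 Proof of Theorem 4(b)

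*Step 1 (choice of scale).* Put $\bar\beta(0)=1$ and $\psi_n=\min_{k\ge1}\{kd/n+\bar\beta(k)\}$. Let $s$ be the least positive integer with $sd/n\ge\bar\beta(s)$, so that $s\le n$. Evaluating the minimum at $s$, and at $s-1$ when $s\ge2$, gives

$$
\psi_n\le2\min\{sd/n,\bar\beta(s-1)\}.
$$

Set $q=\min\{\bar\beta(s-1)/(2s),\,d/(2n+2s)\}$. Then $\psi_n/8\le sq\le1/2$.

*Step 2 (construction).* Mark each time independently with probability $q$, and give each mark an independent uniform label in $\{1,\dots,d\}$. The state at $t$ is the label of the latest mark in $\{t-s+1,\dots,t\}$, or $0$ if there is none.

An independent fair coin at each time sets $Z_t$ equal to the state or to $0$. Let $Y_t=\sigma_{Z_t}$, where $\sigma_0=0$ and $\sigma_1,\dots,\sigma_d$ are signs. The candidates are these $2^d$ functions, and the only residual map is zero. Thus $R^\star=0$.

*Step 3 (mixing).* For $k\ge s$, we have $\beta(k)=0$. For $k<s$, deleting all marks at times $\le0$ makes $O_{\ge k}$ independent of $O_{\le0}$. The deletion changes $O_{\ge k}$ with probability at most $sq$. Hence $\beta(k)\le2sq\le\bar\beta(s-1)\le\bar\beta(k)$.

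*Step 4 (unseen labels).* A test window has $Z_{t-1}=0$ and $Z_t\ne0$ with probability at least $\{1-(1-q)^s\}/4\ge sq/8$. Any given label is absent from training with probability at least $1-(n+s)q/d\ge1/2$.

Draw the signs uniformly. When the test window has this form and its label is unseen, $Y_t$ is a uniform sign given everything the forecaster observes. The conditional squared error is then at least one. The average excess is therefore at least $sq/16\ge\psi_n/128$. ∎
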